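# Phase transitions in the central limit theorem for scrambled net integration of high-dimensional likelihood functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $p$-dimensional likelihood, truncated to a cube around its mode, is integrated with a scrambled digital $(0,M,p)$-net of $m=b^M$ points in a prime base $b\ge p$. For fixed $p$ the error is known to be asymptotically normal. We show that as $p\to\infty$ normality depends on whether a certain entropy exceeds one minus Euler's constant. Suppose that $M/p\to\kappa>1$, that $\log b=o(p)$, and that the cube is $b^{o(1)}$ posterior standard deviations wide, with this width diverging. For the Gaussian likelihood and $\kappa$ in one of two windows, approximately $(1,1.150)$ and $(1.850,2.139)$, the error divided by its standard deviation tends to zero in probability for every net. Outside the closed windows the central limit theorem holds for most Faure nets, provided $b/p\to\infty$. Above $2.139\ldots$ it holds for most Faure nets with $b\ge p^3$ for a general class of smooth likelihoods based on $n\ge p^4$ observations, and this constant cannot be lowered. When $M/p\to\infty$ it holds for every net, for product integrands whose smoothness constants are $(\min\{b,M/p\})^{o(1)}$.

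## 1. Introduction

Error bars for randomized quasi-Monte Carlo (RQMC) usually rest on a normal approximation, which is justified for a fixed integrand in a fixed dimension. Likelihood functions change with the number of observations $n$, and often so does their dimension $p$. Let $l_n$ be the log-likelihood plus the log-prior, with mode $\hat\theta_n$. Following Tang (2025), we restrict the normalizing constant to a cube of half-width $\gamma_n$ around the mode. Up to a known factor, we must then integrate
$$
f(x)=\exp\{l_n(\hat\theta_n+\gamma_n(2x-1))-l_n(\hat\theta_n)\},\qquad x\in[0,1]^p. \tag{1}
$$
Tang bounds the Monte Carlo (MC) and quasi-Monte Carlo errors for this problem, and asks whether the central limit theorem (CLT) for scrambled nets survives as $p\to\infty$.

That CLT is due to Loh (2003), and concerns smooth integrands and $(0,M,p)$-nets with $p$ fixed. Basu and Mukherjee (2017) extend it to geometric nets, also in fixed dimension. Nakayama and Tuffin (2021) obtain normality by letting the number of independent replicates grow. Other randomizations can give non-normal errors even for fixed $p$, as Pan and Owen (2025) discuss for linear scrambling. See Owen (2026) for a survey of RQMC.

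We find that Loh's theorem survives when $p=o(\log_b m)$, for regular product integrands, and that it can break down when $p$ is proportional to $\log_b m$. The breakdown is not monotone in $m$. The table summarizes Corollary 1 for the isotropic Gaussian model, where $m=b^{(\kappa+o(1))p}$ and $\log b=o(p)$.

| $\kappa$ | Error divided by its standard deviation | Nets covered |
|---|---|---|
| $(1,\,1.150)$ | tends to $0$ | all |
| $(1.150,\,1.850)$ | tends to $N(0,1)$ | most Faure nets, $b/p\to\infty$ |
| $(1.850,\,2.139)$ | tends to $0$ | all |
| $(2.139,\,\infty)$ | tends to $N(0,1)$ | most Faure nets, $b/p\to\infty$ |

Plain MC obeys the CLT in all four ranges. In somewhat larger bases, the last row extends to smooth likelihoods with no product structure (Corollary 2).

The mechanism is simple to describe. For a product integrand, the error is essentially a sum of $e^{\mathcal Ep}$ uncorrelated terms, each a product of $p$ nearly Gaussian complex factors. Such a product draws its second moment from events of probability about $e^{-c_*p}$, where
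$$
c_*=\int_0^\infty x\log(x)\,e^{-x}dx=1-\gamma_{\rm E}=0.42278\ldots
$$
and $\gamma_{\rm E}$ is Euler's constant. The sum can therefore reflect its variance only if $\mathcal E\ge c_*$.

This competition is familiar from the random energy model (Derrida, 1981; Ben Arous, Bogachev and Molchanov, 2005), and our fractional moment arguments follow Kahane and Peyrière (1976). The difficulty here is that exponentially many terms are built from the same permutations. We deal with it by treating the error as a lacunary series, in the spirit of Salem and Zygmund (1947).

Section 2 gives background on nets. Section 3 contains the main results, and Section 4 discusses their limits. Appendices A–C hold the technical lemmas.

## 2. Background

Let $b$ be an odd prime, and identify $x\in[0,1)$ with its sequence of digits in $\mathbb F_b$. A *cell of level $k$* is an interval $[ab^{-k},(a+1)b^{-k})$. For $k\in\mathbb N_0^p$ write $|k|=\sum_jk_j$, which we call the weight of $k$. By a *net* we always mean a digital $(0,M,p)$-net. This is a set of $m=b^M$ points $a_i$ that forms a linear space under digitwise addition, and has exactly one point in every product of cells whose levels sum to $M$.

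The nested uniform scramble $\psi$ of Owen (1995) permutes each digit of each coordinate. The permutations are uniform, and independent across coordinates and across values of the preceding digits. The law of $\psi$ is the Haar measure of a compact group, so it is unchanged by inversion or by composition with an independent group element. We study
$$
W=\frac1m\sum_{i=1}^mf(\psi(a_i))-\int f,\qquad \sigma^2=\operatorname{Var}W,\qquad \Delta=\sup_z|P(W\le\sigma z)-\Phi(z)|.
$$

**Walsh expansion.** Let $y$ be a finitely supported sequence in $\mathbb F_b$. Its *level* $\ell(y)$ is the position of its last nonzero entry, with $\ell(0)=0$, and that entry is its *leading digit*. Put $e(c)=\exp(2\pi ic/b)$ and $\chi_y(x)=e(\sum_iy_ix_i)$.

For $k\ge1$, the $\chi_y$ of level $k$ form an orthonormal basis of the space $\mathcal H_k$ of functions that are constant on cells of level $k$ and have mean zero on cells of level $k-1$. This space has dimension $d_k=(b-1)b^{k-1}$ and is preserved by scrambling. Let $\mathcal H_0$ be the constants and $d_0=1$. In $p$ variables we take tensor products, and $f_k$ denotes the projection of $f$ on $\mathcal H_k$. The *profile* of $h=(h_1,\dots,h_p)$ is $k(h)=(\ell(h_j))_j$, and the weight of $h$ is $|k(h)|$.

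A *word* is a nonzero $h$ with $\chi_h=1$ on the net. Counting zero as well, there are $b^{(|k|-M)_+}$ such $h$ with profile at most $k$. Hence every word has weight at least $M+1$, and the number $N_k$ of words with profile $k$ is the same for all nets. It satisfies
$$
N_k=b-1\quad(|k|=M+1),\qquad (1-p/b)\,b^{|k|-M}\le N_k\le b^{|k|-M}\quad(|k|>M). \tag{2}
$$
For real $f\in L^2$ we have, in mean square,
$$
W=\sum_{\text{words }h}Z_h,\qquad Z_h=\langle f\circ\psi,\chi_h\rangle,\qquad E|Z_h|^2=\|f_{k(h)}\|^2/d_{k(h)}.
$$
Composing $\psi$ with digitwise addition of $s$ multiplies $Z_h$ by $\chi_h(s)$, so the $Z_h$ are orthogonal. This recovers the variance decomposition of Owen (1997). In particular,
$$
w(k)=N_k\|f_k\|^2/(d_k\sigma^2)
$$
is a probability distribution on profiles that does not depend on the net. The *overlap* $X(h,h')$ is the number of coordinates in which $h$ and $h'$ have the same positive level and the same leading digit up to sign.

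To relate $w$ to derivatives, define $T_k$ on $L^2[0,1]$, for $k\ge1$, by $T_kg'=\sqrt{12}\,b^{k-1}g_k$. Let $\bar\varphi$ denote $\varphi$ averaged over cells of level one. A direct computation gives $\|T_k\bar\varphi\|^2=(1-b^{-2})\|\bar\varphi\|^2$ for $k\ge2$. Together with Poincaré's inequality, this yields
$$
\|T_k\|^2\le12/\pi^2<2\quad(k\ge1),\qquad \big|\|T_k\varphi\|-\|\varphi\|\big|\le3\|\varphi-\bar\varphi\|+b^{-2}\|\varphi\|\quad(k\ge2). \tag{3}
$$

**Faure nets.** Take distinct *nodes* $\alpha_1,\dots,\alpha_p\in\mathbb F_b$. Each polynomial $P$ of degree less than $M$ defines a point, whose $j$th coordinate has the Taylor coefficients of $P$ at $\alpha_j$ as its digits. These points form a net (Faure, 1982, for $\alpha_j=j-1$; Niederreiter, 1987). We say that the CLT holds for *most Faure nets* if the average of $\Delta$ over all choices of nodes tends to zero.

Identify $h$ with the rational function $\sum_{j,i}h_{j,i}(x-\alpha_j)^{-i}$. The pairing of $h$ with a point is the sum of the residues of $hP$ at the nodes, so a nonzero $h$ is a word exactly when $h=O(x^{-M-1})$ at infinity. Thus the words of profile $k$ are
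$$
\frac{R(x)}{\prod_j(x-\alpha_j)^{k_j}},\qquad \deg R<|k|-M,\qquad R(\alpha_j)\ne0\text{ whenever }k_j\ge1. \tag{4}
$$
The leading digit in coordinate $j$ is $R(\alpha_j)\prod_{l\ne j}(\alpha_j-\alpha_l)^{-k_l}$. These are the Reed–Solomon type codes of Rosenbloom and Tsfasman (1997). Choosing the nodes at random is a device from coding theory; see Rudra and Wootters (2014).

## 3. Main results

### 3.1. Assumptions

All limits are taken as $p\to\infty$, with $b\ge p$ prime, and $b,M,n,f$ may depend on $p$. Constants $c,C>0$ may change from line to line but do not depend on $p$.

**Assumption 1** (proportional regime). $M/p\to\kappa\in(1,\infty)$ and $\log b=o(p)$.

**Assumption 2** (product integrands). $f(x)=\prod_jg(x_j)$, where $g\in C^2[0,1]$ and $\int g=1$. For some $B\ge2$ with $\log B=o(\log b)$,
$$\|g'\|_\infty\le B,\qquad \|g''\|_\infty\le B,\qquad \operatorname{Var}g\ge1/B.$$

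**Assumption 3** (smooth integrands). For some $A\ge2$ with $\log A=o(\log b)$, we have $\|\partial_1\cdots\partial_pf\|_2\ge A^{-p}$, and $\|\partial^\beta f\|_\infty\le\beta!A^p$ for all multi-indices with $|\beta|\le2p$.

**Assumption 4** (likelihoods). The function $f$ is given by (1) with $\gamma_n^2=\tau/(\eta_1n)$, where $\tau\ge2\log(3p)$, $\log\tau=o(\log b)$ and $n\ge p^4$. On the cube, the eigenvalues of $-l_n^{(2)}$ lie in $[\eta_1n,\eta_2n]$, and all partial derivatives of $l_n$ of orders $3$ to $2p$ are continuous and bounded by $Dn$. Here $\eta_1,\eta_2,D>0$ are constants.

The curvature and derivative conditions in Assumption 4 are those of Tang (2025), with $2p$ derivatives in place of $p$. We condition on the data throughout.

### 3.2. An entropy criterion for normality

Let $\mathcal K$ be a finite set of profiles with $w(\mathcal K)\to1$, and let $\mathcal D$ be the set of words with profile in $\mathcal K$. For $h\in\mathcal D$ put
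$$
\xi_h=\frac{Z_h}{\sigma\, w(\mathcal K)^{1/2}},\qquad w_h=E|\xi_h|^2,\qquad V=\sum_{h\in\mathcal D}|\xi_h|^2.
$$
Then $EV=1$, and $W/\sigma-\sum_h\xi_h\to0$ in $L^2$, uniformly over nets. Call a tuple of words *paired* if it can be split into pairs $(h,-h)$. Let $Y_q$ be the sum of $\xi_{h^1}\cdots\xi_{h^q}$ over the tuples in $\mathcal D^q$ that sum to zero and are not paired.

**Lemma 1.** *If $V\to1$, $\max_h|\xi_h|\to0$ and $Y_q\to0$ for every $q$, all in probability, then $\Delta\to0$. If the net is random and these limits hold jointly over the net and the scramble, then $E\Delta\to0$.*

*Proof.* Let $s$ be an independent uniform point. Given the net, $\sum_h\xi_h$ has the same law as $\sum_h\xi_h\chi_h(s)$. Given the net and $\psi$, the $q$th moment of the latter is the sum of $\xi_{h^1}\cdots\xi_{h^q}$ over zero-sum tuples.

We have $\xi_{-h}=\bar\xi_h$, and a tuple with two different pairings contains a repeated word. So for even $q$ the paired tuples contribute
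$$(q-1)!!\,V^{q/2}+O\big(V^{q/2-1}\max_h|\xi_h|^2\big).$$
Every conditional moment therefore converges in probability to that of $N(0,1)$. By the method of moments along almost surely convergent subsequences, the conditional Kolmogorov distance tends to zero in probability. Averaging gives the result. ∎

The following criterion requires no smoothness or product structure.

**Theorem 1.** *Let Assumption 1 hold, let $b/p\to\infty$, and let $f\in L^2$ have $\sigma>0$. Suppose that*

*(i) $w\{k:|k|>M+\epsilon p/\log b\}\to0$ for every $\epsilon>0$;*

*(ii) $w\{k:w(k)\le e^{-(c_*+\eta)p}\}\to1$ for some $\eta>0$.*

*Then the CLT holds for most Faure nets.*

*Proof.* Choose $r_p$ with $r_p\log b=o(p)$ such that
$$\mathcal K=\{k:M<|k|\le M+r_p,\ w(k)\le e^{-(c_*+\eta)p}\}$$
has $w(\mathcal K)\to1$. Expectations are over both the nodes and the scramble.

Call two words *$\epsilon$-near* if their profiles differ in at most $\epsilon p$ coordinates, and *$\epsilon$-far* otherwise. All weights are at most $2M$. Hence the number of profiles near a given one is at most
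$$
\binom p{\lceil\epsilon p\rceil}\binom{2M+\lceil\epsilon p\rceil}{\lceil\epsilon p\rceil}\le e^{a(\epsilon)p},\qquad\text{where }a(\epsilon)\to0\text{ as }\epsilon\to0.
$$
Since $\log\Gamma(2+\delta)=c_*\delta+O(\delta^2)$, we can fix $\delta\in(0,1)$ with $\log\Gamma(2+\delta)<\delta(c_*+\eta/2)$. Lemma 3 then gives, for large $p$,
$$
E|\xi_h|^{2+2\delta}\le e^{\delta(c_*+\eta/2)p}\,w_h^{1+\delta}. \tag{5}
$$
Thus $E\sum_h|\xi_h|^{2+2\delta}\le2e^{-\delta\eta p/2}$, and with probability tending to one
$$
\max_h|\xi_h|\le e^{-\delta\eta p/10}. \tag{6}
$$

*Concentration of $V$.* Take $\epsilon$ with $a(\epsilon)<\eta/4$, and for each $h$ split $V=V_h^{\rm near}+V_h^{\rm far}$. Then
$$
EV^{1+\delta}\le E\sum_h|\xi_h|^2(V_h^{\rm near})^\delta+E\sum_h|\xi_h|^2(V_h^{\rm far})^\delta.
$$
By Hölder's inequality, Minkowski's inequality and (5), the first term is at most
$$e^{\delta(c_*+\eta/2)p}\big(2e^{a(\epsilon)p-(c_*+\eta)p}\big)^\delta\to0.$$
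By Jensen's inequality and Lemma 2, the second is at most
$$
\Big\{(1+C/b)^p\,E\sum_{h,h'\text{ far}}w_hw_{h'}C^{X(h,h')}\Big\}^\delta,
$$
which is at most $1+o(1)$ by Lemma 4. So $EV=1$ and $\limsup EV^{1+\delta}\le1$. Strict convexity of $v^{1+\delta}$ gives $V\to1$ in probability.

*The unpaired tuples.* Fix $q$. Call a zero-sum tuple *minimal* if no proper nonempty subsum vanishes, and let $S_r$ be the sum of $|\xi_{h^1}\cdots\xi_{h^r}|$ over minimal $r$-tuples. Then $S_1=0$ and $S_2=V$. Every unpaired zero-sum tuple splits into minimal ones, at least one of which has length three or more. It therefore suffices to show that $S_r\to0$ for $3\le r\le q$.

Choose a new $\epsilon$ with $qa(\epsilon)<\delta\eta/20$. By Lemma 5, with probability tending to one, the words in each minimal tuple are mutually $\epsilon$-near. Each word has at most $G=e^{a(\epsilon)p}b^{r_p}$ near words. The AM–GM inequality gives
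$$
S_r\le G^{r-1}\sum_h|\xi_h|^r\le G^{r-1}V\max_h|\xi_h|^{r-2},
$$
and this tends to zero in probability by (6). Lemma 1 completes the proof. ∎

### 3.3. The phase diagram for product likelihoods

Let $H(x)=-x\log x-(1-x)\log(1-x)$. For $\kappa>1$ and $\nu\ge0$, let $x_*$ be the unique solution in $(0,\min\{1,\kappa-1\}]$ of
$$(1-x)(\kappa-1-x)=\nu x^2,$$
and define
$$
\mathcal E(\kappa,\nu)=H(x_*)+(\kappa-1)H\Big(\frac{x_*}{\kappa-1}\Big).
$$

**Theorem 2.** *Let Assumptions 1 and 2 hold, and suppose that $12\operatorname{Var}(g)/\|g'\|^2\to\nu$.*

*(a) If $\mathcal E(\kappa,\nu)<c_*$, then $W/\sigma\to0$ in probability for every sequence of nets.*

*(b) If $\mathcal E(\kappa,\nu)>c_*$ and $b/p\to\infty$, then the CLT holds for most Faure nets.*

*Proof.* By Lemma 6, $w$ concentrates on
$$\mathcal K_0=\{k:|k|=M+1,\ \min_jk_j\ge1\}.$$
By the same lemma, a profile in $\mathcal K_0$ with $i$ entries greater than one has mass proportional to $\nu_p^{-i}e^{o(p)}$, uniformly in the profile, where $\nu_p\to\nu$. The number of such profiles is
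$$
\binom pi\binom{M-p}{i-1}.
$$
When $i/p\to x$, this number is $e^{(s(x)+o(1))p}$, where $s(x)=H(x)+(\kappa-1)H(x/(\kappa-1))$.

The function $s$ is continuous and strictly concave on $[0,\min\{1,\kappa-1\}]$, with $s'(x)=\log\{(1-x)(\kappa-1-x)/x^2\}$. If $\nu>0$, then $i/p$ concentrates under $w$ at the maximizer of $s(x)-x\log\nu$. If $\nu=0$, it concentrates at the right endpoint. In both cases this point is $x_*$.

Let $\mathcal K$ consist of the profiles in $\mathcal K_0$ with $|i/p-x_*|\le\epsilon_p$, where $\epsilon_p\to0$ slowly. Profiles with the same $i$ have the same mass up to a factor $e^{o(p)}$, so
$$
w(\mathcal K)\to1,\qquad|\mathcal K|=e^{(\mathcal E+o(1))p},\qquad\max_{k\in\mathcal K}w(k)\le e^{-(\mathcal E-o(1))p}.
$$
Part (b) now follows from Theorem 1.

For (a), fix $\delta\in(0,1)$. Averaging over the shift $s$ and applying Jensen's inequality gives
$$
E\Big|\sum_h\xi_h\Big|^{2-2\delta}\le EV^{1-\delta}\le\sum_hE|\xi_h|^{2-2\delta}.
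$$
Each $\xi_h$ is a product of $p$ independent factors. By Lemma 3 and Hölder's inequality, the right side is at most
$$
\{\Gamma(2-\delta)+o(1)\}^p\sum_hw_h^{1-\delta}\le\{\Gamma(2-\delta)+o(1)\}^p\,|\mathcal D|^\delta.
$$
Here $|\mathcal D|=(b-1)|\mathcal K|=e^{(\mathcal E+o(1))p}$ and $\log\Gamma(2-\delta)=-c_*\delta+O(\delta^2)$. The bound tends to zero for small $\delta$. ∎

Define $x_0<1/2$ and $\kappa_*>2$ by
$$H(x_0)=c_*,\qquad(\kappa_*-1)H\{1/(\kappa_*-1)\}=c_*.$$
Numerically, $x_0=0.1500\ldots$ and $\kappa_*=2.1391\ldots$.

**Corollary 1** (Gaussian model). *Let $f(x)\propto\exp(-\tau\|2x-1\|^2/2)$ with $\tau\to\infty$ and $\log\tau=o(\log b)$, and let Assumption 1 hold.*

*(a) If $\kappa\in(1,1+x_0)\cup(2-x_0,\kappa_*)$, then $W/\sigma\to0$ in probability for every sequence of nets.*

*(b) If $\kappa\in(1+x_0,2-x_0)\cup(\kappa_*,\infty)$ and $b/p\to\infty$, then the CLT holds for most Faure nets.*

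*Proof.* Assumption 2 holds with $B=C\tau^{3/2}$. Since $\operatorname{Var}g\asymp\tau^{1/2}$ and $\|g'\|^2\asymp\tau^{3/2}$, we have $\nu=0$. For $\kappa\le2$, $\mathcal E(\kappa,0)=H(\kappa-1)$. For $\kappa\ge2$, it equals the increasing function $(\kappa-1)H\{1/(\kappa-1)\}$. ∎

**Remark 3.1.** Under Assumption 2, $|f|\le(1+B)^p$ and $\operatorname{Var}f\ge1/B$. The Berry–Esseen theorem therefore gives the CLT for plain MC at all these sample sizes. For RQMC in case (a), the sample variance of any fixed number of replicates is $o_P(\sigma^2)$.

**Remark 3.2.** Our error $W$ is measured from the truncated integral. In the Gaussian model, the relative truncation error is at most $2pe^{-\tau/2}$, while Lemma 6 shows that the relative standard deviation is eventually at least $m^{-3/2}$. So Corollary 1 also holds for the full normalizing constant if $\tau\ge4\log m$. Such a choice is admissible when $\log b/\log p\to\infty$.

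### 3.4. General likelihoods

**Theorem 3.** *Let Assumptions 1 and 3 hold, with $b\ge p^3$ and $\kappa>\kappa_*$. Then the CLT holds for most Faure nets.*

*Proof.* We may enlarge $A$ so that $A\to\infty$. For a nonempty set $u$ of coordinates, let $F_u$ be the mixed derivative of $f$ in the variables of $u$, integrated over the other variables. If $k$ has support $u$ and $T_k=\bigotimes_{j\in u}T_{k_j}$, then
$$f_k=12^{-|u|/2}b^{|u|-|k|}T_kF_u.$$
By (2), for $|k|>M$,
$$
\sigma^2w(k)\asymp b^{-M-2|k|}(b^2/12)^{|u|}\,\|T_kF_u\|^2. \tag{7}
$$

*Step 1: piecewise polynomials.* Let $\mathcal V$ be the space of functions that are polynomials of degree less than $p$ on each of $L=\lceil A^{13}\rceil$ equal subintervals of $[0,1]$. Let $\tilde F_u$ be the projection of $F_u$ on $\mathcal V^{\otimes u}$. Taylor's theorem in one variable at a time gives
$$\|F_u-\tilde F_u\|\le p(p+1)A^pL^{-p}\le A^{-10p}.$$
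Define $\tilde f$ by replacing $F_u$ with $\tilde F_u$ in the formula for $f_k$.

For $\varphi\in\mathcal V$ we have $\|\varphi-\bar\varphi\|^2\le C(Lp^2/b)\|\varphi\|^2$. To see this, recall that a polynomial $P$ of degree less than $p$ on $[0,1]$ satisfies $\|P'\|_2\le Cp^2\|P\|_2$ and $\|P\|_\infty\le p\|P\|_2$. Use the first bound with Poincaré's inequality on cells containing no breakpoint, and the second on the remaining cells. Since $Lp^2/b\to0$, (3) gives
$$
\|T_k\varphi\|=(1+o(1))\|\varphi\|\quad\text{uniformly for }k\ge2,\ \varphi\in\mathcal V. \tag{8}
$$

Put $\Sigma=b^{-3M-2}(b^2/12)^p$. As $\kappa>2$, there is a profile of weight $M+1$ with all entries at least two. By (7) and (8), the variance of the error for $\tilde f$ is at least $\Sigma A^{-3p}$. There are at most $2^{M+r+p}$ profiles of weight $M+r$, so the variance for $f-\tilde f$ is at most $\Sigma C^pA^{-20p}$. It therefore suffices to verify Theorem 1 for $\tilde f$, to which $w$ now refers.

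Let $U(k)=\{j:k_j=1\}$. Inequalities between nonnegative quadratic forms are preserved by tensor products. So if $k$ and $k'$ both have support $u$ and $U(k')\subset U(k)$, then (3) and (8) imply
$$
\|T_k\tilde F_u\|^2\le e^{o(p)}\,2^{|U(k)\setminus U(k')|}\,\|T_{k'}\tilde F_u\|^2. \tag{9}
$$

*Step 2: condition (i).* Fix $u$ and $U$, and let $i=|u|-|U|$. The number of corresponding profiles of weight $M+r$ is $\binom{M+r-1-|u|}{i-1}$. Since $\kappa>2$, this grows by at most a constant factor when $r$ increases by one. By (7) and (9),
$$w\{|k|=M+r\}\le e^{o(p)}(C/b^2)^{r-1}$$
uniformly in $r$, which gives (i).

*Step 3: condition (ii).* By (7), the profiles with more than $\epsilon p$ zeros have total mass at most $C^pA^{5p}b^{-2\epsilon p}$, which tends to zero. Take any other profile $k$, with support $u$ and $U=U(k)$.

Compare $k$ with all profiles $k'$ of weight $M+1$ and support $u$ for which $U(k')$ is a subset of $U$ of size $\lfloor|U|/2\rfloor$. There are $2^{|U|}e^{-o(p)}$ such subsets, which absorbs the power of two in (9). Since the $w(k')$ sum to at most one,
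$$
w(k)\le e^{o(p)}\binom{M-|u|}{i-1}^{-1},\qquad i=|u|-\lfloor|U|/2\rfloor\in[\,|u|/2,\ |u|\,].
$$
The binomial coefficient is smallest at an end of this range. As $\epsilon\to0$, its exponential rates at the two ends tend to
$$
(\kappa-1)H\Big(\frac1{\kappa-1}\Big)>c_*\qquad\text{and}\qquad(\kappa-1)H\Big(\frac1{2(\kappa-1)}\Big)\ge\log2>c_*.
$$
Taking $\epsilon$ small proves (ii). ∎

**Corollary 2.** *Let Assumptions 1 and 4 hold, with $b\ge p^3$. If $\kappa>\kappa_*$, then the CLT holds for most Faure nets. The statement is false if $\kappa_*$ is replaced by any smaller constant.*

*Proof.* Put $\phi(y)=l_n(\hat\theta_n+y/\sqrt n)-l_n(\hat\theta_n)$. Let $P(z)$ be the Taylor polynomial of order $2p$ of $\phi(y+z)$ about $z=0$. For complex $z$ with $\max_j|z_j|\le1$,
$$
\operatorname{Re}P(z)\le-\frac{\eta_1}2\|y\|^2+\eta_2\|y\|\sqrt p+\frac{\eta_2p}2+Dn\sum_{r\ge3}\frac{(p/\sqrt n)^r}{r!}\le Cp,
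$$
because $p^4\le n$. Cauchy's estimate applied to $e^P$ gives $|\partial^\beta e^\phi|\le\beta!e^{Cp}$ for $|\beta|\le2p$. After rescaling, $\|\partial^\beta f\|_\infty\le\beta!(C\tau)^p$.

The integral of $\partial_1\cdots\partial_pf$ over $[1/2,1]^p$ is the alternating sum of $f$ over the vertices of that box. At the vertex $(1/2,\dots,1/2)$ we have $f=1$. At a vertex with $r$ coordinates equal to one, $f\le e^{-\tau r/2}$. So the integral has modulus at least $2-(1+e^{-\tau/2})^p\ge1/2$.

Assumption 3 therefore holds with $A=C\tau$, and Theorem 3 applies. The Gaussian model satisfies Assumption 4, so Corollary 1(a) gives sharpness. ∎

### 3.5. Arbitrary nets with $M/p\to\infty$

The last result needs neither random nodes nor an enlarged base. In particular, it covers Faure's original construction.

**Theorem 4.** *Let Assumption 2 hold. Suppose that $\kappa_p=M/p\to\infty$ and $\log B=o(\log\kappa_p)$. Then $W/\sigma\to N(0,1)$ in distribution for every sequence of nets.*

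*Proof.* We apply Lemma 1 with $\mathcal K=\mathcal K_0$, using the notation of Appendix C. Here $\xi_h=\sqrt{w_h}\prod_jz_j(h_j)$, where the $z_j$ are independent copies of $z$, and
$$
w_h=\frac{\prod_j\omega_{k_j}}{(b-1)\Omega_p(M+1)}\le\frac{B_1^{2p}}{|\mathcal D|},\qquad\kappa_p^{p-1}\le|\mathcal D|\le b(e\kappa_p)^p,\qquad B_1=\kappa_p^{o(1)}.
$$
By Lemma 7(a), $E\sum_h|\xi_h|^4\le(CB_1^6)^p/|\mathcal D|\to0$. Hence $\max_h|\xi_h|\to0$ in probability.

*Concentration of $V$.* For a set $S$ of coordinates, let $\mu_S=\max_y\sum_{h:h_S=y}w_h$. Expand $\prod_j\{1+(|z_j|^2-1)\}$, and apply Lemma 7(b) in each coordinate of $S$. This gives
$$
\operatorname{Var}V\le\sum_{S\ne\emptyset}(CB_1^4)^{|S|}\mu_S. \tag{10}
$$

Let $s=|S|\le p/3$ and fix $y$. To each $h\in\mathcal D$ with $h_S=y$, and each $T\subset S^c$ of size $s-1$, associate the vector $k(h)_{S^c}+1_T$. Its weight is at most $M$ and depends only on $y$. This map is injective, since two distinct words with the same image would differ by a word of weight at most $M$. Using (12), we obtain
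$$
\mu_S\le\frac{(2B_1^6/\kappa_p)^s}{(b-1)\binom{p-s}{s-1}}.
$$
Since $\binom ps\le p\,3^s\binom{p-s}{s-1}$, the sets with $s\le p/3$ contribute at most $2\sum_{s\ge1}(CB_1^{10}/\kappa_p)^s\to0$ to (10). As $\mu_S$ decreases when $S$ grows, the other sets contribute at most $(CB_1^4)^p(2B_1^6/\kappa_p)^{\lfloor p/3\rfloor}\to0$.

*The unpaired tuples.* Fix $q$ and put $\epsilon=1/(20q)$. The variable $Y_q$ is real, and $EY_q^2$ is a sum over $2q$-tuples whose two halves are zero-sum and unpaired. For such a tuple set
$$
\delta_{aj}=\min\Big\{\ell(h^a_j),\ \min_{a'\ne a}\ell(h^a_j+h^{a'}_j)\Big\}.
$$
By Lemma 7(c), the tuples with $\sum_j\delta_{aj}\ge\epsilon M$ for some $a$ contribute at most
$$(CB_1^{4q})^p\,|\mathcal D|^q\,b^{(p-\epsilon M)/2}\to0.$$
We claim that only $C^p|\mathcal D|^{q-1}$ tuples remain. By Lemma 7(a), these then contribute at most $(CB_1^{4q})^p/|\mathcal D|\to0$, which finishes the proof.

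Call $h$ and $h'$ *linked* if there is a set $S$ on which both have weight at least $3\epsilon M$ while $h+h'$ has weight at most $\epsilon M$. Put $L=\lfloor\epsilon M/(2p)\rfloor$. Suppose that $h'$ and $h''$ are linked to $h$ through the same $S$, and have the same values of $\lfloor k_j/L\rfloor$ for $j\notin S$. Then $h'-h''$ has weight at most
$$2\epsilon M+(M+1-3\epsilon M)+pL\le M,$$
so $h'=h''$. The rounded values sum to $O(p)$, and there are $2^p$ sets $S$. Each word is therefore linked to at most $C^p$ others.

Now take a remaining tuple and an index $a$. Partition the coordinates into sets $S_0$ and $S_{a'}$, $a'\ne a$, according to which term attains $\delta_{aj}$. The word $h^a$ has weight less than $\epsilon M$ on $S_0$. It has weight less than $4\epsilon M$ on $S_{a'}$ unless it is linked to $h^{a'}$. Since $8q\epsilon<1$, the graph of links on the $2q$ indices has no isolated vertex.

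If $\{a,a'\}$ is a component, then outside $S_{a'}$ the words $h^a$ and $h^{a'}$ have weights at most $8q\epsilon M$ and $(8q+1)\epsilon M$. Thus $h^a+h^{a'}$ has total weight at most $18q\epsilon M<M$, and must vanish.

The tuples whose graph has fewer than $q$ components number at most $C^p|\mathcal D|^{q-1}$. A tuple with exactly $q$ components consists of $q$ opposite pairs. Its first half is unpaired, so some pair has one member in each half. The zero-sum condition determines that pair from the others, leaving at most $C|\mathcal D|^{q-1}$ tuples. This proves the claim. ∎

## 4. Discussion

For the Gaussian model, Theorem 4 and Corollary 1(a) show that the critical dimension for Loh's theorem is of order $\log_b m$ for every net, when $\tau$ diverges slowly and $\log b=o(p)$. For most Faure nets we have also found the exact transition points. Several questions remain open.

- **Faure's own nodes.** At finite $\kappa$, our positive results average over the nodes and need $b/p\to\infty$, or $b\ge p^3$ for general likelihoods. We have not proved that the same transition points apply to every net.
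- **Inside the windows.** We show that $\sigma$ overstates the typical error. We do not identify the correct scale or limit law, and we do not treat the endpoints.
- **Fewer points and other constructions.** Our sample sizes are superexponential in $p$, as are those required by the high-dimensional bounds of Tang (2025). We do not cover $\kappa\le1$, Sobol' points or Halton points.

## Appendix A: Technical lemmas for scrambling

Let $y$ have level $k\ge1$ and leading digit $\lambda$. Index the cells of level $k$ by their parent $J$ and last digit $c$. In the basis of normalized indicators of these cells, $u_y=\chi_y\circ\psi^{-1}$ has coordinates
$$
b^{-k/2}\,\varepsilon_J\,v_J(c),\qquad v_J(c)=e(\lambda\varsigma_J(c)). \tag{11}
$$
Here $|\varepsilon_J|=1$, and $\varepsilon_J$ depends only on the permutations of earlier digits. The $\varsigma_J$ are independent uniform permutations, independent of those earlier ones.

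**Lemma 2.** *For every $f\in L^2$ and all $h,h'$, with an absolute constant $C$,*
$$E|Z_h|^2|Z_{h'}|^2\le(1+C/b)^p\,C^{X(h,h')}\,E|Z_h|^2\,E|Z_{h'}|^2.$$

*Proof.* Let $\Pi_y=d_ku_yu_y^*$. By (11), its conditional mean given the earlier permutations is the identity on $\mathcal H_k$. We first show that
$$
|\operatorname{Cov}(\operatorname{tr}Q\Pi_y,\operatorname{tr}Q'\Pi_{y'})|\le c(y,y')\,\|Q\|_{\rm HS}\|Q'\|_{\rm HS}.
$$
Here $c=0$ if the levels differ, $c=C/b$ if the levels agree and $\lambda'\ne\pm\lambda$, and $c=C$ otherwise. The first case follows from the conditional mean.

For equal levels, condition on the earlier permutations. For distinct $c_1,\dots,c_r$, Möbius inversion gives
$$
E\prod_{i=1}^re(\lambda_i\varsigma(c_i))=\frac{(b-r)!}{b!}\sum_{\mathcal P}\prod_{I\in\mathcal P}(-1)^{|I|-1}(|I|-1)!\,b,
$$
where $\mathcal P$ runs over the partitions of $\{1,\dots,r\}$ in which the $\lambda_i$ of each block sum to zero.

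Split $Q$ and $Q'$ into blocks indexed by pairs of parents. Blocks with different unordered pairs are uncorrelated. For off-diagonal blocks, the covariance factors through the matrices $Ev_Jv_J'^{\top}$ and $Ev_Jv_J'^{*}$. These have norm at most two, and vanish when $\lambda'\ne\pm\lambda$.

For a diagonal block, consider the covariance of $\bar v(c)v(d)$ with $\bar v'(c')v'(d')$, where $c\ne d$ and $c'\ne d'$. The formula above gives these orders.

| Common indices | Entries per row | $\lambda'\ne\pm\lambda$ | $\lambda'=\pm\lambda$ |
|---|---|---|---|
| 2 | $2$ | $O(b^{-1})$ | $O(1)$ |
| 1 | $O(b)$ | $O(b^{-2})$ | $O(b^{-1})$ |
| 0 | $O(b^2)$ | $O(b^{-3})$ | $O(b^{-2})$ |

Bounding the operator norm by row and column sums proves the covariance bound.

Now put $\rho=f_kf_k^*/\|f_k\|^2$, the case $f_k=0$ being trivial. Then
$$
\frac{|Z_h|^2}{E|Z_h|^2}=\operatorname{tr}\Big(\rho\bigotimes_j\Pi_{h_j}\Big)=\sum_S\operatorname{tr}\Big(\rho_S\bigotimes_{j\in S}(\Pi_{h_j}-I)\Big),
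$$
where the partial traces $\rho_S$ have Hilbert–Schmidt norm at most one. On multiplying by the same expansion for $h'$, only terms with equal sets $S$ have nonzero mean. The mean of the product is therefore at most $\prod_j\{1+c(h_j,h_j')\}$. ∎

**Lemma 3.** *Fix $\delta\in(0,1)$. As $b\to\infty$, uniformly in $f$ and $h$,*
$$E|Z_h|^{2+2\delta}\le\{\Gamma(2+\delta)+o(1)\}^p\,(E|Z_h|^2)^{1+\delta}.$$
*Under Assumption 2, let $z(y)$ be $\langle g\circ\psi,\chi_y\rangle$ divided by its $L^2$ norm. Then $E|z(y)|^{2-2\delta}\to\Gamma(2-\delta)$ uniformly in $y\ne0$.*

*Proof.* Let $\varphi$ be a complex unit vector in $\mathcal H_k$. By (11), given the earlier permutations,
$$b^{k/2}\langle\varphi,u_y\rangle=\sum_{J,c}a_{Jc}\bar v_J(c),\qquad\sum_{J,c}|a_{Jc}|^2=1,\qquad\sum_ca_{Jc}=0.$$
Each $\bar v_J$ is a uniform ordering of the $b$th roots of unity. Following Hájek (1961), generate it from the ranks of independent uniform variables $U_{Jc}$ on $[0,1]$. Then $E|\bar v_J(c)-e^{2\pi iU_{Jc}}|^2\le C/b$.

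By exchangeability and the zero-sum condition, the sum above differs from $S=\sum a_{Jc}e^{2\pi iU_{Jc}}$ by $O(b^{-1/2})$ in $L^2$. Both sums are bounded in $L^4$, the first by the covariance bound in Lemma 2. Hence their difference tends to zero in $L^{2+2\delta}$.

The sharp Khintchine inequality for independent uniform phases states that $E|S|^r\le\Gamma(1+r/2)$ for $r\ge2$ (König and Kwapień, 2001; Baernstein and Culverhouse, 2002). This proves the first claim in one variable. Minkowski's integral inequality, applied one coordinate at a time, gives the claim in $p$ variables.

For $\varphi=g_k/\|g_k\|$, the bound $|g_k|\le Bb^{1-k}$ and Lemma 6 give $\max|a_{Jc}|\le CB^2b^{-1/2}\to0$. By Lindeberg's theorem, $|S|^2$ converges in law to a standard exponential variable, and so does $|z(y)|^2$. Since $E|z(y)|^2=1$, the lower moments converge. ∎

## Appendix B: Technical lemmas for Faure nets

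We work in the setting of the proof of Theorem 1. Call $(k,R)$ a *candidate* if $k\in\mathcal K$ and $\deg R<|k|-M$. Candidates do not depend on the nodes, and there are $e^{O(p)}$ of them. A candidate is *valid* if it satisfies the last condition in (4).

Both proofs use the following fact. Given the nodes outside a set $T$, the polynomial $\Lambda_T=\prod_{l\in T}(x-\alpha_l)$ takes any prescribed value with probability at most
$$|T|!\,(b-p)^{-|T|}.$$

**Lemma 4.** *For fixed $K\ge1$ and $\epsilon>0$,*
$$E\sum_{h,h'\ \epsilon\text{-far}}w_hw_{h'}\big(K^{X(h,h')}-1\big)\to0.$$

*Proof.* Fix candidates $(k,R)$ and $(k',R')$ with far profiles, and put $X=0$ unless both are valid. The profiles differ in more than $\epsilon p$ places, and $\sum_l|k_l-k'_l|\le4M$. So there is an integer $d$ with $0<|d|\le C$ such that $k'_l-k_l=d$ for at least $cp$ indices $l$.

Let $s\le cp$. Take a set $T$ of $s$ such indices, and a set $S$ of $s$ indices with $k_j=k'_j\ge1$. Condition on the nodes outside $T$. For $j\in S$, the ratio of the two leading digits is $c_j\Lambda_T(\alpha_j)^d$, where $c_j\ne0$ is fixed by the conditioning. If this ratio is $\pm1$, then $\Lambda_T(\alpha_j)$ has at most $2|d|$ possible values.

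A monic polynomial of degree $s$ is determined by $s$ values. Summing over $S$, we get
$$
E\binom Xs\le\binom ps\frac{(2|d|)^s\,s!}{(b-p)^s}\le(Cp/b)^s.
$$
It follows that, uniformly in the candidates,
$$
EK^X-1\le\sum_{1\le s\le cp}(CKp/b)^s+K^p(Cp/b)^{\lfloor cp\rfloor}\to0.
$$
Finally, $w_h$ depends only on the profile of $h$. By (2), its sum over all candidates is at most $(1-p/b)^{-1}\le2$. ∎

**Lemma 5.** *Fix $q$ and $\epsilon>0$. With probability tending to one, in every minimal zero-sum tuple of at most $q$ words of $\mathcal D$, all the profiles agree outside a set of at most $\epsilon p$ coordinates.*

*Proof.* Fix candidates $(k^a,R_a)$, $a\le r\le q$, whose profiles disagree in more than $\epsilon p$ coordinates. Their total weight is at most $2qM$. So for a large constant $K$, at most $\epsilon p/2$ coordinates carry a level above $K$. By the pigeonhole principle, there are a nonconstant vector $(d_a)\in\{0,\dots,K\}^r$ and a set $T$ with $|T|\ge cp$ such that $k^a_j=d_a$ for all $j\in T$.

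Condition on the nodes outside $T$. By (4), the zero-sum condition becomes
$$
\sum_{d=0}^K\Big(\sum_{a:\,d_a=d}G_a\Big)\Lambda_T^{-d}=0,
$$
where the $G_a$ are fixed rational functions. If the tuple is minimal, no nonempty inner sum vanishes. Then $\Lambda_T^{-1}$ is a root of a fixed nonzero polynomial of degree at most $K$ over the field $\mathbb F_b(x)$.

This has probability at most $K\{p/(b-p)\}^{cp}$. Since $b/p\to\infty$, a union bound over the $e^{O(p)}$ tuples of candidates completes the proof. ∎

## Appendix C: Technical lemmas for product integrands

Throughout this appendix Assumption 2 holds and $p$ is large. Put $B_1=2B^2$ and
$$
\omega_k=\frac{b^{3k-2}\|g_k\|^2}{d_k}\quad(k\ge1),\qquad\Omega_s(t)=\sum_{k_1+\dots+k_s=t,\ k_j\ge1}\ \prod_{j=1}^s\omega_{k_j}.
$$

**Lemma 6.** *We have $\omega_1\sim\operatorname{Var}g$, and $\omega_k\sim\|g'\|^2/12$ uniformly in $k\ge2$. All $\omega_k$ lie in $[1/(2B),B_1]$. For $t\ge s$ and $t'\le t$, with $s\ge2$ in the second inequality,*
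$$
\frac{\Omega_s(t+1)}{\Omega_s(t)}\le\frac{B_1^2\,t}{t+1-s},\qquad\frac{\Omega_{s-1}(t)}{\Omega_s(t)}\le\frac{B_1^3(s-1)}{t+1-s},\qquad\frac{\Omega_s(t')}{\Omega_s(t)}\le B_1^2. \tag{12}
$$
*On $\mathcal K_0$ we have $\sigma^2w(k)=(b-1)b^{2p-3M-3}\prod_j\omega_{k_j}$. If $\liminf M/p>1$, then $w(\mathcal K_0)\to1$.*

*Proof.* We have $\|g_1\|^2=\operatorname{Var}g+O(B^2/b^2)$ and $\omega_k=\frac b{b-1}\|T_kg'\|^2/12$. Also $\|g'-\overline{g'}\|\le B/b$ and $\|g'\|^2\ge\pi^2\operatorname{Var}g$. The claims about $\omega_k$ follow from (3).

The inequalities (12) come from three operations on compositions.

1. Add one to part $j$, counted with multiplicity $k_j$. Each composition of $t$ has total multiplicity $t$, and each composition of $t+1$ is reached with total multiplicity $t+1-s$.
2. Split a part in two. This can be done in $t+1-s$ ways, and undone in $s-1$ ways.
3. Add $t-t'$ to the first part, which is an injection.

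These operations change $\prod_j\omega_{k_j}$ by factors of at most $B_1^2$, $B_1^3$ and $B_1^2$, respectively.

A word of profile $k$ has variance $\prod_{j:k_j\ge1}\omega_{k_j}b^{2-3k_j}$, which gives the formula on $\mathcal K_0$. By (2) and (12), the mass of the profiles with $i$ zeros and weight $M+1+r$, divided by $w(\mathcal K_0)$, is at most
$$
2\binom pi b^{-2i-2r}\,\frac{\Omega_{p-i}(M+1+r)}{\Omega_p(M+1)}\le2\binom pi\Big(\frac{CB_1^3}{b^2}\Big)^{i+r}.
$$
The sum over $(i,r)\ne(0,0)$ tends to zero, because $pB_1^3/b^2\to0$. ∎

**Lemma 7.** *Let $z(y)$, $y\ne0$, be as in Lemma 3.*

*(a) $\|z(y)\|_r\le C_rB_1$ for every $r$.*

*(b) $\operatorname{Var}\sum_yt_y|z(y)|^2\le CB_1^4\sum_yt_y^2$ for real $t_y$.*

*(c) If $\delta=\min\{\ell(y^1),\min_{a\ne1}\ell(y^1+y^a)\}$, then $\big|E\prod_{a=1}^rz(y^a)\big|\le C_rB_1^r\,b^{(1-\delta)/2}$.*

*Proof.* For $y$ of level $k$, write $z(y)=\langle\zeta,\chi_y\rangle$, where $\zeta=d_k^{1/2}(g_k\circ\psi)/\|g_k\|$. In the basis of normalized indicators, the coordinates of $\zeta$ are at most $B\omega_k^{-1/2}\le B_1$ in modulus. Given the permutations of the first $k-1$ digits, $\zeta$ consists of independent blocks, each a uniformly permuted zero-sum vector of length $b$.

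Permutation distributions are negatively associated (Joag-Dev and Proschan, 1983), so Hoeffding's exponential bound applies to their nonnegative linear combinations. Separating the signs, and the real and imaginary parts, gives
$$
\|\langle\zeta,\varphi\rangle\|_r\le C_rB_1\|\varphi\|,\qquad\varphi\in\mathcal H_k. \tag{13}
$$
This proves (a).

For (b), $|\chi_y|=1$ implies that the conditional mean of $|z(y)|^2$ is exactly one. So different levels are uncorrelated. Within a level, the sum is a quadratic form $\zeta^\top Q\zeta$ with $\|Q\|_{\rm HS}^2\le\sum_{\ell(y)=k}t_y^2$. Each block has covariance of norm at most $2B_1^2$, so the terms joining different blocks have variance at most $CB_1^4\|Q\|_{\rm HS}^2$.

Within a block, the sum and the sum of squares are fixed. Exchangeability then gives
$$
|\operatorname{Cov}(\zeta_1^2,\zeta_2^2)|\le\frac{CB_1^4}b,\qquad|E\zeta_1^2\zeta_2\zeta_3|\le\frac{CB_1^4}b,\qquad|E\zeta_1\zeta_2\zeta_3\zeta_4|\le\frac{CB_1^4}{b^2}.
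$$
Expand the diagonal and off-diagonal parts separately, and apply the Cauchy–Schwarz inequality. This gives the same bound for the within-block terms, and proves (b).

For (c), we may assume $\delta\ge2$, by (a). Compose $\psi$ with the map that, on each cell $I$ of level $\delta-1$, adds an independent uniform sequence $s_I$ to the digits from position $\delta$ onwards. Factors of level less than $\delta$ are unchanged. Each of the other $r'$ factors becomes
$$\sum_I\langle\zeta,\chi_y1_I\rangle\,\chi_y(s_I),$$
and by (13) each summand has $L^r$ norm at most $C_rB_1b^{-(\delta-1)/2}$.

Expand the product and average over the $s_I$. A term survives only if, in every cell, the frequencies assigned to that cell have a sum of level less than $\delta$. So every cell that is used holds at least two factors, and the cell of $y^1$ holds at least three. There are thus at most $C_rb^{(\delta-1)(r'-1)/2}$ surviving terms, and Hölder's inequality gives (c). ∎
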